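\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\infnorm}[1]{\|#1\|_\infty}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks

\title{\LARGE\bfseries The Worst-Case Complexity of Conservative Policy Iteration under Arbitrary Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long the actor update $\pi_{t+1}=(1-\omega_t)\pi_t+\omega_t\tilde\pi_t$, with $\tilde\pi_t$ greedy, can take to solve a discounted Markov decision process (MDP). This update underlies the single-loop actor--critic method of Hamza and Chen, and it includes both conservative policy iteration and Howard's policy iteration. We construct MDPs with $n$ states and polynomial description length on which it needs $2^{\Omega(n\log n)}$ iterations, with an \emph{exact critic} and under \emph{every stepsize sequence} in $[0,1]$. With $m\ge n^3$ actions the lower bound is $m^{\Omega(n)}$. With effective horizon $H$ and $n\le(\log H)^{1-\Omega(1)}$ it is $(\log H)^{\Omega(n)}$. Conversely, we prove that a total stepsize of $(\log nH)^{O(n)}\log(1/\epsilon)$ always suffices. Thus the worst-case dependence on the horizon is $(\log H)^{\Theta(n)}$ in this range, and the worst-case complexity of Howard's algorithm is $m^{\Theta(n)}$.

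Technically, arbitrary stepsizes rule out tracing one execution of the algorithm. We instead build nested counters and prove inequalities that hold along every execution. The main one shows that, while an inner counter is running, recently greedy actions of the outer counter are always out of date, which prevents the outer counter from advancing.
\end{abstract}

\section{Introduction}\label{sec:intro}
Policy-space methods in reinforcement learning alternate between evaluating a policy and improving it. A basic improvement step moves the policy part of the way toward a greedy policy. A full step gives Howard's policy iteration \cite{howard}. A partial step gives conservative policy iteration \cite{kl}, which is also the Frank--Wolfe method on the set of policies \cite{br}.

Hamza and Chen \cite{hc} recently used this update as the actor of a single-loop actor--critic method, and proved an $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity assuming only that some policy induces an irreducible chain. Their analysis rests on a drift inequality: apart from critic and temperature errors, a step of size $\omega_t$ multiplies the optimality gap by at most $1-\omega_t/H$, where $H=1/(1-\gamma)$. They leave open the correct dependence on the number of states $n$, the number of actions $m$, and $H$.

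Part of that problem concerns the actor alone. The factor $1-\omega_t/H$ is the rate of damped value iteration. An actor that receives the value of its policy has more information, and linear programming solves an MDP in time polynomial in $n$, $m$ and $\log H$. Howard's algorithm is known to be exponential \cite{fearnley,hdj}, but the proofs follow one precisely timed sequence of deterministic policies. A partial step leaves this sequence immediately. Moreover, a stepsize rule may move slowly when a large step would undo earlier progress, and take full steps at other times. It is therefore natural to ask: \emph{Does some choice of stepsizes make the conservative actor polynomial in $n$, $m$ and $\log H$, and if not, what is its worst-case complexity?} We show that no choice does, and we determine the complexity up to a constant factor in the exponent.

\subsection{Main Contributions}
$\bullet$ \textbf{A Lower Bound for All Stepsizes}: For all $d\ge1$ and $G\ge2$, we give one MDP with $3d+3$ states, $\tilde{\mathcal O}(G^2d^2)$ actions and $\log H=\tilde{\mathcal O}(Gd)$ on which the optimality gap stays above $H/6$ until $\sum_t\omega_t\ge G^d$. The stepsizes may be chosen with full knowledge of the MDP, so line search and all adaptive rules are covered. To our knowledge, this is the first superpolynomial lower bound for conservative policy iteration. For Howard's algorithm, it raises the known $2^{\Omega(n)}$ bound to $m^{\Omega(n)}$, a constant power of the number of deterministic policies.

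$\bullet$ \textbf{A Matching Upper Bound}: A total stepsize of order $(1+\log_2 nH)^n\log(nH/\epsilon)$ suffices on every MDP, whatever the number of actions. For a fixed number of states, the actor is therefore exponentially faster in $H$ than its drift inequality indicates.

$\bullet$ \textbf{Technical Contributions}: We introduce a one-state counter whose speed, measured in total stepsize, is bounded above and below under all stepsize sequences. We also give a test, using polynomially many actions, that makes such a counter wait for a whole nested system of counters to finish.

\subsection{Related Literature}
\textbf{Upper Bounds.} Howard's algorithm stops within $\mathcal O(m^n/n)$ iterations \cite{ms}, and within a number of iterations polynomial in $n$, $m$ and $H$ \cite{ye,scherrer}. Geometric convergence of the conservative update at rate $1-\omega_t/H$ appears in \cite{br,hc}. Our upper bound groups iterations by the magnitudes of their occupancy measures. Related ideas occur in the analysis of Newton's method for fractional optimization \cite{radzik} and of the simplex method for deterministic MDPs \cite{py}.

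\textbf{Lower Bounds for Policy Iteration.} Building on Friedmann's construction for games \cite{friedmann}, Fearnley \cite{fearnley} proved an exponential lower bound for Howard's algorithm. It was transferred to discounted MDPs in \cite{hdj}, and Zhong and Ye \cite{zy} recently obtained an exponential bound for deterministic MDPs. An $\Omega(m^{n/2})$ bound is known for a specially designed switching rule, which differs from Howard's \cite{ashutosh}. All these results concern full steps. We borrow from \cite{friedmann,fearnley} the idea of keeping a state away from a valuable loop by offering it a stream of small improvements. Reversing the objective of a sub-MDP by exchanging the order of its two exits goes back to \cite{mc}.

\textbf{Lower Bounds for Policy Gradient Methods.} The rate $\gamma^t$ is optimal for policy mirror descent during a number of iterations proportional to $n$ \cite{jpr}. Softmax policy gradient with a constant stepsize can take time exponential in $H$ \cite{lwcc}. The former result concerns only linearly many iterations, and the latter concerns a different update.

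\begin{table}[t]
\centering\small
\caption{Bounds on the total stepsize $\sum_t\omega_t$, which is the iteration count when $\omega_t\equiv1$. The parameter ranges for our bounds are given in Corollary~\ref{cor:main}.}\label{table}
\vspace{4pt}
\begin{tabular}{|c|c|c|c|}
\hline
Work & Type & Stepsizes & Bound\\\hline
\cite{ms} & Upper & $\omega_t\equiv1$ & $\mathcal O(m^n/n)$\\\hline
\cite{hc} & Upper & Arbitrary & $\mathcal O(H\log(H/\epsilon))$\\\hline
\cite{fearnley,hdj} & Lower & $\omega_t\equiv1$ & $2^{\Omega(n)}$\\\hline
\textbf{This work} & Lower & Arbitrary & $m^{\Omega(n)}$ and $(\log H)^{\Omega(n)}$\\\hline
\textbf{This work} & Upper & Arbitrary & $(\log H)^{O(n)}$\\\hline
\end{tabular}
\end{table}

\textbf{In summary,} earlier exponential lower bounds required full steps, and the general upper bound for partial steps was linear in $H$. Table~\ref{table} compares these results with ours.

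\subsection{Preliminaries}
We consider an MDP with $n$ states, $m$ actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. We write $V^\pi$ and $Q^\pi$ for the value functions of a stationary policy $\pi$, $P_\pi$ for its state transition matrix, and $V^*,Q^*$ for the optimal values. We use the performance difference identity \cite{kl}:
\begin{equation}\label{eq:pd}
V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}b,\qquad b(s)=\sum_a\pi'(a\mid s)Q^\pi(s,a)-V^\pi(s).
\end{equation}

\section{Main Results}
Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:rates} states the two theorems. They are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Four technical lemmas are proved in Appendix~\ref{app}.

\subsection{Algorithm}\label{sec:alg}
A policy $\tilde\pi_t$ is \emph{$\chi$-greedy} at time $t$ if
\[
\sum_a\tilde\pi_t(a\mid s)Q^{\pi_t}(s,a)\ge\max_aQ^{\pi_t}(s,a)-\chi\qquad\text{for all }s.
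\]
When $\chi=0$, this means that $\tilde\pi_t$ is supported on greedy actions, with ties broken in any way.

\begin{algorithm}[h]
\caption{The Conservative Actor}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a policy $\pi_0$, stepsizes $\omega_t\in[0,1]$, and a tolerance $\chi\ge0$.
\FOR{$t=0,1,2,\dots$}
\STATE Choose a $\chi$-greedy policy $\tilde\pi_t$ and set $\pi_{t+1}=(1-\omega_t)\pi_t+\omega_t\tilde\pi_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The three actors of \cite{hc} have this form, with $\chi$ accounting for the temperature and for twice the critic error. For $u\le t$, define
\[
\Lambda(u,t)=\sum_{v=u}^{t-1}\omega_v,\qquad \rho(u,t)=\prod_{v=u}^{t-1}(1-\omega_v).
\]
Then $\Lambda(0,T)\le T$ and $1-\Lambda(u,t)\le\rho(u,t)\le e^{-\Lambda(u,t)}$. Unrolling the update gives
\begin{equation}\label{eq:mix}
\pi_t=\rho(u,t)\pi_u+\sum_{v=u}^{t-1}w_{v,t}\tilde\pi_v,\qquad w_{v,t}:=\rho(v+1,t)-\rho(v,t).
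\end{equation}

\subsection{Convergence Rates}\label{sec:rates}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge1$ and $G\ge2$ be integers, and let $\log H\ge CGd\log^2(2Gd)$. There is an MDP with effective horizon $H$, $3d+3$ states, at most $CG^2d^2\log^3(2Gd)$ actions and rewards in $\{0,1\}$ such that:
\begin{enumerate}[(1)]
\item Every policy induces an irreducible and aperiodic Markov chain.
\item If $\pi_0$ is uniform and $\chi=0$, then for every stepsize sequence and every way of breaking ties,
\[
\Lambda(0,T)<G^d\quad\Longrightarrow\quad\infnorm{Q^*-Q^{\pi_T}}\ge H/6.
\]
\end{enumerate}
If $H$ is a power of two, all transition probabilities are rationals with $\mathcal O(\log H)$ bits.
\end{theorem}

All values lie in $[0,H]$, so the policy remains suboptimal by a constant fraction of the entire range.

\begin{theorem}\label{thm:upper}
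Consider any MDP with $n$ states, any $\pi_0$ and any stepsizes. Let $\epsilon>0$ and $\chi\le\epsilon/(2nH^2)$. Then $\infnorm{Q^*-Q^{\pi_T}}\le\infnorm{V^*-V^{\pi_T}}\le\epsilon$ whenever
\[
\Lambda(0,T)>6\,(1+\log_2nH)^n\ln(1+nH^2/\epsilon).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $n\ge6$ and $\chi=0$. Each lower bound below holds on one MDP for all stepsize sequences.
\begin{enumerate}[(1)]
\item On an MDP with $n$ states and description length polynomial in $n$, Algorithm~\ref{alg} needs $2^{\Omega(n\log n)}$ iterations to bring the gap below $H/6$.
\item If $m\ge n^3$ and $m$ exceeds an absolute constant, it can need $m^{\Omega(n)}$ iterations. In this range, the worst-case iteration count of Howard's algorithm is $m^{\Theta(n)}$.
\item Fix $c\in(0,1)$. If $H$ is large enough, $n\le(\log H)^{1-c}$ and $1/H\le\epsilon<H/6$, the worst-case total stepsize needed to reach gap $\epsilon$ is $(\log H)^{\Theta(n)}$, with constants depending only on $c$.
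\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $d=\lfloor n/3\rfloor-1\ge n/8$ and with $G=n$, $G=\lceil m^{1/7}\rceil$ and $G=\lceil(\log H)^{c/2}\rceil$, respectively. The construction allows padding by unused states and duplicate actions. The upper bound in (2) holds because Howard's algorithm never revisits a suboptimal deterministic policy. The upper bound in (3) is Theorem~\ref{thm:upper}.
\end{proof}

In particular, no change of Lyapunov function can replace $H$ in the actor drift of \cite{hc} by a polynomial in $n$, $m$ and $\log H$, as long as that function is within exponential factors of the optimality gap. This remains true for arbitrarily small stepsizes.

Theorem~\ref{thm:lower} concerns optimization with an exact critic, and is not a statistical lower bound. It assumes greedy directions and, as in \cite{kl,br,hc}, a stepsize shared by all states. We have not tried to keep its constants small.

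\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
The MDP contains counters $C_0,\dots,C_d$. A counter is a single state whose actions are arranged in levels. Higher levels lead to better destinations, but leave the state with much smaller probability. The greedy action is therefore always close to the current level.

Two auxiliary states $X_i$ and $Y_i$ follow the position of $C_i$, and serve as the only exits for all lower counters. Near each of $G$ special levels of $C_i$, called gates, $X_i$ is the better exit and $C_{i-1}$ climbs. Between gates, $Y_i$ is better and $C_{i-1}$ returns to level zero. At a gate, $C_i$ chooses among many almost identical actions, whose ranking keeps changing while the lower counters move. Correcting this choice is greedier than climbing. Hence one climb of $C_i$ contains $G$ climbs of $C_{i-1}$.

\subsubsection{The Construction}
Set
\[
r=\lceil10^8\ln(2Gd)\rceil,\quad J=100dr^2,\quad D=10J,\quad L=(G+1)D,\quad N=2L,\quad\delta=2^{-dr}.
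\]
We will use without comment that $r\ge10^8$, $N\le e^{r/100}$, $\delta\le N^{-60d}$ and $2^{-N}\le\delta^4$. We first build an MDP with absorbing states, for any $\gamma$ with $1-\gamma\le2^{-5N}$. Irreducibility is added at the end.

\textbf{States.} The states are $C_0,\dots,C_d$ and $X_1,Y_1,\dots,X_{d+1},Y_{d+1}$. The last two are absorbing. The reward is $1$ at $X_{d+1}$ and $0$ elsewhere. For $0\le i\le d$, \emph{module $i$} is the set of states with index at most $i$, and its \emph{exits} are $X_{i+1}$ and $Y_{i+1}$. We identify a state with the point mass on it. The \emph{gates} of module $i\ge1$ are the numbers $D,2D,\dots,GD$. Module $0$ has no gates.

\textbf{Lines and Probes.} For $\sigma\in[0,N]$ and $c\in[0,N^2]$, the \emph{line} $\ell^i_{\sigma,c}$ is the distribution with masses
\[
\frac{\sigma}{8N}\ \text{ on }C_i,\qquad\frac34+\frac{N^2-\sigma^2+c}{16N^2}\ \text{ on }X_{i+1},\qquad\text{the remainder on }Y_{i+1}.
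\]
For $M\in\{L,N\}$, define sets of \emph{probes} by $\cP_{-1}(M)=\emptyset$ and
\[
\cP_i(M)=\big\{\ell^i_{\sigma,100r^2}:\sigma\in\tfrac1r\mathbb Z\cap[0,M]\big\}\cup\cP_{i-1}(N).
\]
We call the probes in the first set \emph{own} and those in the second \emph{inherited}.

\textbf{Actions at $X_i$ and $Y_i$, for $1\le i\le d$.} The next-state distributions available at $Y_i$ are $\ell^i_{\sigma,0}$ for $\sigma\in\{0,\dots,L\}$. Those available at $X_i$ are $\ell^i_{g,400r^2}$, where $g$ is a gate.

\textbf{Actions at $C_i$.} Let $p_0=1$. Let $p_{j+1}=\delta p_j$ if $j$ is a gate, and $p_{j+1}=p_j/9$ otherwise. Each action $a$ has a \emph{level} $j(a)\in\{0,\dots,N\}$. It stays at $C_i$ with probability $1-p_{j(a)}$, and otherwise moves according to a distribution $\nu_a$. A level $j$ that is not a gate has one action, with
\[
\nu_a=\lambda_j:=\tfrac jNX_{i+1}+\big(1-\tfrac jN\big)Y_{i+1}.
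\]
A gate $g$ has one action $(g,\psi)$ for each $\psi\in\cP_{i-1}(L)$, with
\[
\nu_{(g,\psi)}=(1-N^{-2})\lambda_g+N^{-2}\psi.
\]

We duplicate actions so that every state has the same number $m=\mathcal O(GdNr)$ of them, and at least half of those at $C_d$ have level $0$. Copies are treated as one action below. Note that a module can be left only through its two exits.

\subsubsection{Analysis of One Counter}
Fix an execution of Algorithm~\ref{alg} with $\chi=0$. Let $U_t=(1-\gamma)V^{\pi_t}\in[0,1]$, extended linearly to distributions. Fix a module $i$, and omit the superscript $i$ when it is clear. For a distribution $\nu$ on the module and its exits, let $h^i_t(\nu)$ be the undiscounted probability, under $\pi_t$, that the first exit reached is $X_{i+1}$. Let
\[
A^i_t=U_t(X_{i+1})-U_t(Y_{i+1}).
\]

\begin{lemma}\label{lem:discount}
Under every policy, an absorbing state is reached almost surely. Moreover, $U_t(Y_k)>0$ for $1\le k\le d$, and
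\[
0\le U_t(Y_{i+1})+A^i_th^i_t(\nu)-U_t(\nu)\le2^{-N}.
\]
\end{lemma}

Write $\pi_t(a)=\pi_t(a\mid C_i)$. Define the \emph{flux} and the \emph{position} of the counter by
\[
F_t=\sum_a\pi_t(a)p_{j(a)},\qquad z_t=\frac1{F_t}\sum_a\pi_t(a)p_{j(a)}j(a).
\]
Its \emph{median} $\mu_t$ is the least $k$ such that $\pi_t$ gives probability at least $1/2$ to levels at most $k$. A level is \emph{greedy} if it contains a greedy action. Observe that $z_{t+1}$ is a convex combination of $z_t$ and levels that are greedy at time $t$.

Put $\hat z_t=Nh_t(C_i)$ and $e_t(a)=Nh_t(\nu_a)$. Conditioning on the first transition gives the identity in
\begin{equation}\label{eq:zhat}
\hat z_t=\frac1{F_t}\sum_a\pi_t(a)p_{j(a)}e_t(a),\qquad|e_t(a)-j(a)|\le\frac1N,\qquad|\hat z_t-z_t|\le\frac1N,
\end{equation}
and the two inequalities follow from the definition of $\nu_a$.

Define the \emph{height} of $\nu$ as $\hgt_t(\nu)=16N^2(h_t(\nu)-\frac34)-N^2-\hat z_t^2$. This is an increasing affine function of $h_t(\nu)$, chosen so that
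\begin{equation}\label{eq:height}
\hgt_t(\ell^i_{\sigma,c})=c-(\hat z_t-\sigma)^2.
\end{equation}

We say that module $i$ is \emph{powered} at time $t$ if $A^i_t\ge N^{-2(d-i)}$. At $C_i$, greedy actions are the maximizers of $p_{j(a)}(U_t(\nu_a)-U_t(C_i))$. When the module is powered, $2^{-N}/A^i_t\le\delta^3$. By Lemma~\ref{lem:discount}, greedy actions at $C_i$ then maximize a \emph{score}
\begin{equation}\label{eq:score}
p_{j(a)}\big(e_t(a)-\hat z_t+\theta_t(a)\big),\qquad\text{where }|\theta_t(a)|\le\delta^2.
\end{equation}
Likewise, greedy actions at $X_i$ and $Y_i$ then have height within $\delta^2$ of the best available height.

\begin{lemma}\label{lem:counter}
The following hold at all times.
\begin{enumerate}[(1)]
\item $F_t\le2p_{\lfloor z_t\rfloor}$.
\item Every greedy level is at most $z_t+3$. If $A^i_t\le0$, only level $0$ is greedy.
\item $z_t\le\mu_t+1/2$, and $\mu_t\le\mu_u+3+6\Lambda(u,t)$ for $u\le t$.
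\item If the module is powered, every greedy level is at least $\lfloor z_t\rfloor$, and every greedy level $j<N$ that is not a gate satisfies $j\ge z_t+1/10$.
\end{enumerate}
\end{lemma}

A \emph{run} of module $i$ is an interval of times during which the module is powered, and whose first time $t_0$ satisfies $\mu_{t_0}\le J$. Nothing is assumed about the initial policy at the other states of the module.

During a run, $\lfloor z_t\rfloor$ is nondecreasing by part (4). By part (2), all levels that were greedy between $t_0$ and $u$ are therefore at most $\lfloor z_u\rfloor+3$. Hence $\mu_u\le\max\{J,z_u+3\}$, and part (3) gives the speed limit
\begin{equation}\label{eq:speed}
z_t\le\max\{J,z_u\}+7+6\Lambda(u,t)\qquad\text{for }u\le t\text{ in a run}.
\end{equation}
The next lemma bounds the speed from below.

\begin{lemma}\label{lem:progress}
Let $[u,t]$ be contained in a run.
\begin{enumerate}[(1)]
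\item If $\rho(u,t)\le1/2$, $z_u\le N-7$ and no gate is within distance $7$ of $z_u$, then $z_t\ge z_u+10^{-6}$.
\item Let $3\le k<k'\le N-6$ be integers with $k\le z_v<k'$ for all $v\in[u,t]$. If each level contains at most one action that is ever greedy during $[u,t]$, then $\Lambda(u,t)\le3dr(k'-k+3)$.
\end{enumerate}
\end{lemma}

Finally, for $i\ge1$, let $\Delta_t$ be the distance from $\hat z_t$ to the nearest gate. By \eqref{eq:height}, we always have
\begin{equation}\label{eq:upperht}
\hgt_t(Y_i)\le0,\qquad\hgt_t(X_i)\le400r^2-\Delta_t^2.
\end{equation}
During a run these bounds are nearly attained.

\begin{lemma}\label{lem:lag}
Let $i\ge1$, and let $t$ be a time in a run with $J+r\le z_t\le L-r$. Then $\hgt_t(Y_i)\ge-r^2$. If also $\Delta_t\le20r$, then $\hgt_t(X_i)\ge400r^2-\Delta_t^2-1$.
\end{lemma}

\subsubsection{Analysis of Adjacent Counters}
For a distribution $\psi$ on module $i-1$ and its exits, the Markov property gives
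\begin{equation}\label{eq:nest}
h^i_t(\psi)=h^i_t(Y_i)+\big(h^i_t(X_i)-h^i_t(Y_i)\big)h^{i-1}_t(\psi).
\end{equation}
In particular, the height of an inherited probe lies between those of $X_i$ and $Y_i$.

A probe $\psi\in\cP_i(M)$ is \emph{$\eta$-best in $\cP_i(M)$ at time $t$} if $h^i_t(\psi)\ge h^i_t(\psi')-\eta$ for all $\psi'\in\cP_i(M)$. Given a run of module $i\ge1$ and a gate $g$, define the \emph{window}
\[
W_g=\{t\text{ in the run}:g-19r\le z_t<g+19r\}.
\]
The windows are disjoint. Each is an interval of times, because $\lfloor z_t\rfloor$ is nondecreasing.

\begin{proposition}\label{prop:window}
Every nonempty window $W_g$ is a run of module $i-1$. For all $t\in W_g$,
\[
h^i_t(X_i)-h^i_t(Y_i)\ge2N^{-2}\qquad\text{and}\qquad z^{i-1}_t\le N-r.
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: The inner module is powered.} On $W_g$ we have $\Delta_t\le19r+1$. Lemma~\ref{lem:lag} and \eqref{eq:upperht} give $\hgt_t(X_i)-\hgt_t(Y_i)\ge38r^2$, which proves the first inequality. By Lemma~\ref{lem:discount},
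\[
A^{i-1}_t\ge2N^{-2}A^i_t-2^{-N}\ge N^{-2}A^i_t,
\]
so module $i-1$ is powered.

\textbf{Step 2: The inner counter has been reset.} The outer run starts at a position at most $J+1/2<g-23r$. Let $u$ be its last time with $z_u<g-23r$, and $t'$ its first time with $z_{t'}\ge g-22r$. By \eqref{eq:speed}, $\Lambda(u,t')\ge(r-7)/6$, and so $\Lambda(u+1,t')\ge1$.

At each time $v$ with $u<v<t'$ we have $\Delta_v\ge21r$. Lemma~\ref{lem:lag} and \eqref{eq:upperht} give $\hgt_v(X_i)-\hgt_v(Y_i)\le-40r^2$. Thus $A^{i-1}_v<0$ by Lemma~\ref{lem:discount}, and only level $0$ is greedy at $C_{i-1}$. Since $\rho(u+1,t')\le1/e$, we obtain $\mu^{i-1}_{t'}=0$.

Let $t''$ be the first time in $W_g$. During $[t',t'')$, the outer position lies in $[g-22r,g-19r)$ and no gate is greedy. Lemma~\ref{lem:progress}(2) gives $\Lambda(t',t'')\le3dr(3r+3)+1\le10dr^2$. By Lemma~\ref{lem:counter}(3),
\[
\mu^{i-1}_{t''}\le3+60dr^2\le J.
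\]
Hence $W_g$ is a run of module $i-1$.

\textbf{Step 3: The window ends before the inner counter reaches the top.} By \eqref{eq:nest} and Step 1, on $W_g$ we have
\begin{equation}\label{eq:gategap}
e_t(g,\psi')-e_t(g,\psi)=\kappa_t\big(h^{i-1}_t(\psi')-h^{i-1}_t(\psi)\big),\qquad\text{with }\kappa_t\ge N^{-3}.
\end{equation}
Together with \eqref{eq:score}, this shows that for $t\in W_g$,
\begin{equation}\label{eq:greedyprobe}
(g,\psi)\text{ is greedy}\quad\Longrightarrow\quad\psi\text{ is }2N^3\delta^2\text{-best in }\cP_{i-1}(L).
\end{equation}

Suppose that the inner position reaches $L+1$ in $W_g$, and let $u$ now denote the first time it does so. It stays at least $L+1$ for the rest of the window. At any such time, write $x=\hat z^{i-1}-L\ge0$, and consider heights in module $i-1$. The probe $\psi^*=\ell^{i-1}_{L,100r^2}$ has height $100r^2-x^2$. Every other own probe in $\cP_{i-1}(L)$ is lower by at least $r^{-2}$. If $i\ge2$, all lines available at $X_{i-1}$ and $Y_{i-1}$ have height at most
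\[
\max\{400r^2-(x+D)^2,\ -x^2\}=-x^2,
\]
and so do all inherited probes. Thus $\psi^*$ leads every other probe by at least $1/(16N^2r^2)>2N^3\delta^2$ in $h^{i-1}$.

By \eqref{eq:greedyprobe}, the only action of level $g$ that can be greedy in the rest of the window is $(g,\psi^*)$. Lemma~\ref{lem:progress}(2) now gives $\Lambda(u,t)\le3dr(38r+3)\le115dr^2$ for all $t\ge u$ in $W_g$. Step 2 ensures that $u-1\in W_g$. Applying \eqref{eq:speed} to the inner run from time $u-1$ yields
\[
z^{i-1}_t\le L+8+6(1+115dr^2)\le N-r.\qedhere
\]
\end{proof}

Step 3 explains the two sizes of probe sets. The probes of $C_{i-1}$ beyond position $L$ are unavailable to $C_i$, so $C_i$ can leave its gate. They are available to all higher counters, and keep those counters waiting in the meantime.

\subsubsection{The Recursion}
Call $(u,t)$, with $u<t$, a \emph{memory pair} if
\[
\rho(u,t)\le1/2\qquad\text{and}\qquad\rho(u+1,t)\ge1/4.
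\]
Such a pair has $\Lambda(u,t)\le1+\ln4<3$. If $\rho(t_0,t)\le1/4$, the intervals $[\rho(u,t),\rho(u+1,t)]$ with $t_0\le u<t$ cover $[1/4,1/2]$. Consequently,
\begin{equation}\label{eq:memory}
\sum_{u\ge t_0:\ (u,t)\text{ is a memory pair}}w_{u,t}\ge\frac14.
\end{equation}
Whatever the stepsizes, a quarter of the current policy thus comes from times that are neither too recent nor too old. The next proposition shows that the probes chosen at those times are out of date.

\begin{proposition}\label{prop:stale}
Let $0\le i\le d$, $M\in\{L,N\}$ and $\eta_i=N^{-3-2i}$. Let $(u,t)$ be a memory pair in a run of module $i$, with $z_u\le M-r$. Then no probe is $\eta_i$-best in $\cP_i(M)$ at both times $u$ and $t$.
\end{proposition}
\begin{proof}
We use induction on $i$. Suppose that $\psi$ is $\eta_i$-best at both times. Its height is then within $16N^2\eta_i\le1/(2r^2)$ of the maximum at both times. By \eqref{eq:speed}, both $\hat z_u$ and $\hat z_t$ lie in $[0,M]$. Hence, at each of the two times, some own probe has height at least $100r^2-1/(4r^2)$.

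\textbf{Case 1: $\psi=\ell^i_{\sigma,100r^2}$ is an own probe.} By \eqref{eq:height}, both $\hat z_u$ and $\hat z_t$ are within $1/r$ of $\sigma$. Therefore
\[
|z_t-z_u|\le2/r+2/N<10^{-6}.
\]
This contradicts Lemma~\ref{lem:progress}(1) unless $i\ge1$ and $\Delta_u\le r$. In that remaining case, take an own probe $\psi'$ of module $i-1$. It belongs to $\cP_i(M)$ and satisfies $h^{i-1}_u(\psi')\ge3/4$. By \eqref{eq:nest} and Lemma~\ref{lem:lag}, its height in module $i$ at time $u$ is at least
\[
\tfrac34(399r^2-1)-\tfrac14r^2>200r^2.
\]
The height of $\psi$ is at most $100r^2$, so this is again a contradiction. This case also proves the proposition for $i=0$.

\textbf{Case 2: $\psi\in\cP_{i-1}(N)$ is inherited.} If $\Delta_u\ge18r$, then \eqref{eq:upperht} and \eqref{eq:nest} give $\hgt_u(\psi)\le76r^2$, which is too low. Thus $\hat z_u$ is within $18r$ of a gate $g$. The monotonicity of $\lfloor z\rfloor$, the bound $\Lambda(u,t)<3$ and \eqref{eq:speed} imply $[u,t]\subseteq W_g$.

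By Proposition~\ref{prop:window}, $(u,t)$ lies in a run of module $i-1$, and $z^{i-1}_u\le N-r$. By the same proposition and \eqref{eq:nest}, $\psi$ is $N^2\eta_i$-best in $\cP_{i-1}(N)$ at both times. Since $N^2\eta_i=\eta_{i-1}$, this contradicts the induction hypothesis.
\end{proof}

\begin{proposition}\label{prop:gate}
Consider a run of module $i\ge1$ and a gate $g$. Let $t$ be the first time in the run at which a level above $g$ is greedy. Then $z^{i-1}_u>L-r$ for some $u\in W_g$ with $u<t$.
\end{proposition}
\begin{proof}
Let $t_0$ be the start of the run. All earlier greedy levels in the run are at most $g$, so $z_t\le g$. Lemma~\ref{lem:counter}(2) gives $z_t\ge g-2$. It follows that $t\in W_g$ and $F_t\le2p_{g-2}=162p_g$. By \eqref{eq:speed}, we also have $\rho(t_0,t)\le1/4$.

Let $e^*$ be the maximum of $e_t(a)$ over actions of level $g$. An action above level $g$ has score at most $\delta p_g(N+1)$. One such action is greedy, so \eqref{eq:score} gives $e^*-\hat z_t\le2N\delta$. By \eqref{eq:zhat},
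\[
\sum_a\pi_t(a)p_{j(a)}\big(e^*-e_t(a)\big)=F_t(e^*-\hat z_t)\le324N\delta\,p_g.
\]

Expand $\pi_t$ from time $t_0$ using \eqref{eq:mix}. The contribution of $\pi_{t_0}$ is at least $\rho(t_0,t)F_{t_0}(g-z_{t_0}-2/N)\ge0$. Every action used by $\tilde\pi_u$ for $t_0\le u<t$ has $p_{j(a)}\ge p_g$ and $e_t(a)\le e^*$. Hence
\[
\sum_{u=t_0}^{t-1}w_{u,t}\sum_a\tilde\pi_u(a)\big(e^*-e_t(a)\big)\le324N\delta,
\]
and all terms in this sum are nonnegative.

By \eqref{eq:memory}, there are a memory pair $(u,t)$ and an action $a$, greedy at time $u$, such that $e^*-e_t(a)\le1296N\delta$. An action below level $g$ has $e^*-e_t(a)\ge1/2$, so $a=(g,\psi)$ for some probe $\psi$. In particular, $g-3\le z_u\le g$ and $u\in W_g$.

By \eqref{eq:greedyprobe}, $\psi$ is $2N^3\delta^2$-best in $\cP_{i-1}(L)$ at time $u$. By \eqref{eq:gategap}, it is $1296N^4\delta$-best at time $t$. Both tolerances are below $\eta_{i-1}$. Since $W_g$ is a run of module $i-1$, Proposition~\ref{prop:stale} with $M=L$ forces $z^{i-1}_u>L-r$.
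\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We claim that, in every run of module $i$ starting at time $t_0$,
\begin{equation}\label{eq:count}
z^i_t\ge L-r\quad\Longrightarrow\quad\Lambda(t_0,t)\ge G^i.
\end{equation}
For $i=0$, this follows from \eqref{eq:speed}. Let $i\ge1$. Since $L-r>GD$, a level above each gate must have been greedy before time $t$. By Propositions~\ref{prop:window} and~\ref{prop:gate}, each of the $G$ disjoint windows is a run of module $i-1$ that reaches position $L-r$ before time $t$. By induction, each contributes at least $G^{i-1}$ to $\Lambda(t_0,t)$. This proves \eqref{eq:count}.

We have $A^d_t=1$ for all $t$, and the uniform policy has $\mu^d_0=0$. The whole execution is therefore a run of module $d$. If $\Lambda(0,T)<G^d$, then \eqref{eq:count} and Lemma~\ref{lem:discount} give $U_T(C_d)\le\hat z^d_T/N\le1/2$. Let $a$ be the level-$N$ action at $C_d$. Repeating $a$ leads to $X_{d+1}$ with probability one, so
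\[
(1-\gamma)Q^*(C_d,a)\ge1-2^{-N},\qquad(1-\gamma)Q^{\pi_T}(C_d,a)\le\tfrac12+p_N.
\]
The gap is thus at least $1/(3(1-\gamma))$.

It remains to obtain irreducibility. Choose $C$ so that the hypothesis implies $H\ge2^{5N+1}$, and so that the bound on the number of actions holds. The argument above then applies with discount factor $\gamma^2$. Add unused absorbing states if desired. Now replace each next-state distribution $\nu$ by $\gamma\nu+(1-\gamma)\mathrm{Unif}$, and use discount factor $\gamma$. All transition probabilities become positive. The Bellman equation shows that the new value functions satisfy
\[
Q^\pi_{\rm new}=Q^\pi_{\gamma^2}+\frac{\gamma}{1+\gamma}\cdot\frac1n\sum_sV^\pi_{\rm new}(s).
\]
The last term does not depend on the state or the action, so the two MDPs have the same greedy actions and the same optimal policies. That term is maximized by an optimal policy, so the gap is at least $1/(3(1-\gamma^2))\ge H/6$. The bound on bit lengths follows from the construction.
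\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
Write $V_t=V^{\pi_t}$, and let $b_t(s)=\max_aQ^{\pi_t}(s,a)-V_t(s)\ge0$ be the Bellman residual. By \eqref{eq:pd},
\begin{equation}\label{eq:improve}
V_{t+1}-V_t\ge\omega_t(I-\gamma P_{\pi_{t+1}})^{-1}(b_t-\chi\mathbf1)\ge\omega_t(b_t-H\chi\mathbf1).
\end{equation}
Contraction of the Bellman optimality operator gives $V^*-V_t\le b_t+\gamma\infnorm{V^*-V_t}\mathbf1$. Therefore $\infnorm{V^*-V_t}\le H\infnorm{b_t}$ and, as in \cite{hc},
\[
\infnorm{V^*-V_{t+1}}\le(1-\omega_t/H)\infnorm{V^*-V_t}+\omega_tH\chi.
\]
Since $H^2\chi\le\epsilon$, a gap of at most $\epsilon$ persists once it is reached. Suppose that $\infnorm{V^*-V_T}>\epsilon$. Then $\infnorm{b_t}>\epsilon/H$ for all $t<T$.

Define the total value and the occupancy vector
\[
\Phi_t=\mathbf1^\top V_t\in[0,nH],\qquad x_t^\top=\mathbf1^\top(I-\gamma P_{\pi_{t+1}})^{-1}.
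\]
The entries of $x_t$ are at least $1$ and sum to $nH$. For $t<T$, we have $x_t^\top b_t>\epsilon/H\ge2nH\chi$, and so \eqref{eq:improve} yields
\begin{equation}\label{eq:gain}
\Phi_{t+1}-\Phi_t\ge\tfrac12\omega_t\,x_t^\top b_t\ge0.
\end{equation}

Partition the times $t<T$ into classes according to the integer vector $\lfloor\log_2x_t\rfloor$. There are at most $(1+\log_2nH)^n$ classes. Fix a class, let $t^*$ be its last time, and put
\[
R_t=\Phi_{t^*+1}-\Phi_t+\epsilon/H\qquad(0\le t\le t^*+1).
\]
If $t$ belongs to the class, then $x_{t^*}\le2x_t$, and \eqref{eq:pd} gives
\[
R_t\le x_{t^*}^\top b_t+\epsilon/H\le3x_t^\top b_t.
\]
By \eqref{eq:gain}, $R_{t+1}\le(1-\omega_t/6)R_t$ at these times, and $R_{t+1}\le R_t$ at all other times. Since $R_0\le nH+\epsilon/H$ and $R_{t^*+1}=\epsilon/H$, the stepsizes in the class sum to at most $6\ln(1+nH^2/\epsilon)$. Summing over classes contradicts the hypothesis on $\Lambda(0,T)$. Finally, $\infnorm{Q^*-Q^{\pi_T}}\le\gamma\infnorm{V^*-V_T}$. \qed

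\section{Conclusion}
No stepsize rule makes the conservative greedy actor a polynomial-time algorithm, even when its critic is exact. Its worst-case dependence on the horizon is $(\log H)^{\Theta(n)}$ for $6\le n\le(\log H)^{1-\Omega(1)}$. With polynomially many actions, Howard's algorithm can visit a constant power of the number of deterministic policies.

Some questions remain. For fixed $n$, our bounds place the exponent of $\log H$ between $\lfloor n/3\rfloor-1$ and $n+1$, and we do not know its exact value. Our lower bound also relies on all states forgetting old actions at the same rate. It would be interesting to know whether natural state-dependent stepsizes, or a suitable positive temperature, can avoid it.

\appendix
\section{Proofs of the Technical Lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:discount}}
The argument applies to any stationary policy. Call a transition a \emph{move} unless it is a self-loop at a counter. A move from a state with index $k\le d$ reaches $\{X_{k+1},Y_{k+1}\}$ with probability at least $3/4$. From any state, absorption therefore occurs within $d+1$ moves with probability at least $2^{-d-1}$. The expected number of moves before absorption is at most $(d+1)2^{d+1}$. The expected wait for each move is at most $9^N\delta^{-G}$. The expected absorption time is thus at most
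\[
(d+1)2^{d+1}9^N2^{Gdr}\le2^{4N}.
\]

Start from $\nu$, and let $\tau$ be the first time at which the chain $(S_k)$ is at an exit of module $i$. No reward is collected before $\tau$. Hence
\[
U_t(\nu)=\mathbb E[\gamma^\tau U_t(S_\tau)],\qquad\mathbb E[U_t(S_\tau)]=U_t(Y_{i+1})+A^i_th^i_t(\nu).
\]
The claimed inequalities follow from $0\le U_t\le1$ and $0\le1-\gamma^\tau\le(1-\gamma)\tau$. Finally, the path $Y_k,X_{k+1},\dots,X_{d+1}$ has positive probability, so $U_t(Y_k)>0$. \qed

\subsection{Proof of Lemma \ref{lem:counter}}
Since $p_{k+l}\le9^{-l}p_k$, for every level $k$ we have
\begin{equation}\label{eq:tail}
\sum_{a:\,j(a)>k}\pi_t(a)p_{j(a)}(j(a)-k)\le p_k\max_{l\ge1}l9^{-l}=\frac{p_k}9.
\end{equation}

(1) Let $k=\lfloor z_t\rfloor$. Then $\sum_a\pi_t(a)p_{j(a)}(j(a)-k)\ge0$. By \eqref{eq:tail}, the levels below $k$ contribute at most $p_k/9$ to $F_t$. The remaining levels contribute at most $p_k$.

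(2) Suppose first that $A_t\le0$. Then $i<d$, so $U_t(Y_{i+1})>0$. Since $Y_{i+1}$ is a best exit,
\[
U_t(\nu_a)\le U_t(Y_{i+1})\quad\text{for all }a,\qquad U_t(C_i)\le\gamma U_t(Y_{i+1})<U_t(Y_{i+1}).
\]
Level $0$ moves directly to $Y_{i+1}$, and it alone has $p_j=1$. It is therefore the unique maximizer of $p_{j(a)}(U_t(\nu_a)-U_t(C_i))$.

Now suppose that $A_t>0$, and let $a$ be greedy with level $j\ge2$. Choose a level $k\in\{j-1,j-2\}$ that is not a gate, and put $x=N(U_t(\lambda_k)-U_t(C_i))/A_t$. We have $U_t(\lambda_k)=U_t(Y_{i+1})+A_tk/N$ exactly. The left inequality in Lemma~\ref{lem:discount} gives
\[
x\ge k-\hat z_t,\qquad N\big(U_t(\nu_a)-U_t(\lambda_k)\big)/A_t\le2+1/N.
\]
Since $a$ is greedy, $p_kx\le p_j(x+2+1/N)$. As $p_k\ge9p_j$, this forces $x<1/2$. Hence $j\le k+2\le\hat z_t+5/2\le z_t+3$.

(3) If $\pi_t$ gives probability at least $1/4$ to levels at most $k$, then $F_t\ge p_k/4$. By \eqref{eq:tail}, $z_t\le k+4/9$. This proves the first claim. By part (2), it also shows that all greedy levels are then at most $k+3$.

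Let $u'$ be the first time with $\rho(u,u')<1/2$, or infinity if there is none. At every time in $[u,u')$, levels at most $\mu_u$ have probability at least $1/4$, so all greedy levels are at most $\mu_u+3$. By \eqref{eq:mix}, $\mu_v\le\mu_u+3$ for $u\le v\le u'$. If $u'$ is finite, then $\Lambda(u,u')>1/2$. Repeating this argument splits $[u,t]$ into at most $2\Lambda(u,t)$ complete blocks and one final block. The median increases by at most $3$ in each.

(4) The policy value at $C_i$ is a nonnegative average of its action values. A greedy action $a$ therefore satisfies
\[
\gamma\big[U_t(C_i)+p_{j(a)}(U_t(\nu_a)-U_t(C_i))\big]\ge U_t(C_i)\ge\gamma U_t(C_i),
\]
so its score is nonnegative. By \eqref{eq:zhat} and \eqref{eq:score}, $j(a)\ge z_t-2/N-\delta^2>z_t-1$. Thus $j(a)\ge\lfloor z_t\rfloor$.

If $j=j(a)<N$ is not a gate, comparison with an action of level $j+1$ gives
\[
9(j-\hat z_t+\delta^2)\ge j+1-1/N-\hat z_t-\delta^2.
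\]
Together with \eqref{eq:zhat}, this implies $j\ge z_t+1/10$. \qed

\subsection{Proof of Lemma \ref{lem:progress}}
(1) Let $k=\lfloor z_u\rfloor$. We may assume that $z_t<k+2$. Then $k\le z_v<k+2$ throughout $[u,t]$, and every greedy level in this interval lies in $\{k,\dots,k+4\}$. None of these levels is a gate or equals $N$. By Lemma~\ref{lem:counter}(4), $z_v$ is nondecreasing on $[u,t]$, and every greedy level is at least $z_u+1/10$.

In \eqref{eq:mix}, the policy $\pi_u$ contributes flux $\rho(u,t)F_u\le p_k$, with mean level $z_u$. The later greedy policies contribute flux at least $p_{k+4}/2=p_k/(2\cdot9^4)$. Therefore
\[
z_t-z_u\ge\frac1{10(1+2\cdot9^4)}>10^{-6}.
\]

(2) All greedy levels during $[u,t]$ lie in $\{k,\dots,k'+2\}$. We eliminate them in increasing order, using the following claim.

\emph{Claim.} Let $j$ be one of these levels and let $u\le u'\le v\le t$. Suppose that, throughout $[u',v]$, each greedy action either equals a fixed action $a$ of level $j$ or has level above $j$. If $\rho(u',v)\le\delta^4$, then $a$ is not greedy at time $v$.

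Suppose that it is. Then $\lfloor z_v\rfloor\le j$, so all greedy levels during $[u',v]$ are at most $j+3$. Hence $F_v\ge p_{j+3}/2$. Also $z_{u'}\ge j-3$ by Lemma~\ref{lem:counter}(2), so $F_{u'}\le2p_{j-3}$. Six consecutive levels contain at most one gate. The fraction of $F_v$ contributed by $\pi_{u'}$ is therefore at most
\[
4\delta^4p_{j-3}/p_{j+3}\le4\cdot9^5\delta^3.
\]
The rest of the flux comes from actions $a'$ with $e_v(a')\ge e_v(a)$. By \eqref{eq:zhat},
\[
e_v(a)-\hat z_v\le4\cdot9^5N\delta^3\le\delta^2,
\]
so the score of $a$ is at most $2\delta^2p_j$. On the other hand, $z_v<j+1$, so an action of level $j+2$ has score at least $p_{j+2}/2\ge\delta p_j/18$. This contradiction proves the claim.

The condition $\rho(u',v)\le\delta^4$ holds for all $v$ with $\Lambda(u',v)\ge4\ln(1/\delta)$. The first such time has $\Lambda(u',v)\le4\ln(1/\delta)+1\le3dr$. Thus each additional $3dr$ of total stepsize eliminates the lowest remaining level for the rest of $[u,t]$. There are $k'-k+3$ levels, and some action is greedy at time $t$. The bound follows. \qed

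\subsection{Proof of Lemma \ref{lem:lag}}
Let $u<t$ be the last time in the run before $t$ with $z_u\le z_t-r/2$. Such a time exists, because the run starts at a position at most $J+1/2$. Since $\max\{J,z_u\}\le z_t-r/2$, the speed limit \eqref{eq:speed} gives $\Lambda(u,t)\ge(r/2-7)/6$. Hence
\[
\rho(u+1,t)\le e^{-r/20}\le N^{-5}.
\]
By \eqref{eq:mix}, all but $N^{-5}$ of the mass of $\pi_t$ comes from greedy policies at times $v$ with $u<v<t$. At those times, $z_t-r/2<z_v<z_t+1$, and in particular $\hat z_v\in[0,L]$.

By \eqref{eq:height}, a greedy line $\ell^i_{\sigma,0}$ at $Y_i$ at such a time has $|\sigma-\hat z_v|\le1$. Its height at time $t$ is at least $-(r/2+2)^2$. All lines have heights in $[-N^2,N^2]$, so
\[
\hgt_t(Y_i)\ge-(r/2+2)^2-N^{-3}\ge-r^2.
\]

Suppose also that $\hat z_t$ is within $20r$ of a gate $g$. Then each such $\hat z_v$ is within $21r$ of $g$. The gates are $D$ apart, so the only greedy action at $X_i$ at these times is $\ell^i_{g,400r^2}$. Therefore $\hgt_t(X_i)\ge400r^2-\Delta_t^2-2N^{-3}$. \qed

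\end{document}
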